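\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\newtheorem*{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}^{d-1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\nt}{\lfloor t/\beta\rfloor}

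\title{Online ICA: A Short Proof of the Three Diffusion Limits\\ via the Backward Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) for independent component analysis is a basic example of a nonconvex algorithm whose small-stepsize dynamics can be described exactly. Li, Wang and Liu gave three limits for it: an ordinary differential equation, a stable Ornstein--Uhlenbeck process near a minimizer, and an unstable one near a maximizer. In this paper we derive all three from one telescoping sum. When the $n$th iterate is carried back to time zero along the mean flow, the drift cancels and a martingale remains, up to an error of the order of the stepsize. Doob's inequality then gives the differential equation, and Donsker's theorem gives both Ornstein--Uhlenbeck processes. The proof uses no convergence theory for Markov chains and no recursive moment estimate. It yields convergence of whole paths, jointly in the coordinates, and corrects the printed value of the diffusion coefficient in the unstable limit.
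\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic gradient method on a nonconvex objective behaves differently in different regions. Where the gradient is large, the noise averages out. Near a stationary point, the noise is as important as the gradient. Li, Wang and Liu \cite{LWL} made this precise for stochastic gradient descent (SGD) on the fourth-moment formulation of independent component analysis (ICA). Their main result consists of three limit theorems for vanishing stepsize, one for each phase of a run.
\begin{enumerate}[label=(\roman*)]
\item Near a maximizer of the objective, the rescaled iterates converge to an unstable Ornstein--Uhlenbeck process.
\item Without spatial rescaling, they converge to the solution of an ordinary differential equation (ODE).
\item Near a minimizer, the rescaled iterates converge to a stable Ornstein--Uhlenbeck process.
\end{enumerate}
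The proof in \cite{LWL} computes infinitesimal means and variances in three coordinate systems. In each it then invokes the general theory of convergence of Markov chains to diffusions \cite{SV,EK}, which supplies tightness and identifies the limit through a martingale problem.

We show that one change of variables replaces this machinery. Let $\beta$ be the stepsize, $\vb^{(n)}$ the iterate, and $\Phi_t$ the flow of the ODE. The sequence
\[
\xb^{(n)}=\Phi_{-n\beta}(\vb^{(n)})
\]
would be constant if SGD followed the ODE exactly. To first order its increments are therefore pure noise, and in $\cO(\beta^{-1})$ steps it moves a distance of order $\beta^{1/2}$. This is (ii). Near an equilibrium, the same increments are close to i.i.d.\ vectors with deterministic exponential weights. This gives (i) and (iii) together, since the sign of the exponent plays no role.

\medskip\noindent\textbf{More related work.}
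Convergence guarantees for online ICA are given in \cite{GHJY,LJ}, and a high-dimensional limit in \cite{WL}. Limit theorems for recursions with small constant stepsize are classical \cite{KH,BMP}. More recent treatments of SGD use semigroups \cite{FLL} or martingale problems \cite{BGJ}.

The most elementary earlier route that we know is linearization. One proves a moment bound for the iterates by a Gronwall-type recursion, compares them with a linear recursion, and bounds two accumulated errors, one from the nonlinear drift and one from the state-dependent noise. Keslin and Wu \cite{KW} give a recent version for strongly convex objectives. We borrow two standard steps from this route: freezing the noise at the equilibrium, and combining Donsker's theorem with a continuous map.

The change of variables is also an old idea. It is a discrete form of Alekseev's nonlinear variation of constants formula \cite{Ale}, related to the transport of local errors along exact solutions in numerical analysis \cite{HNW}. The work closest to ours in method is that of Thoppe and Borkar \cite{TB}, who used Alekseev's formula in place of Gronwall's inequality to prove concentration of stochastic approximation near a stable equilibrium. Katzenberger \cite{Kat} removes a drift in a similar way, by composing with the limit map of its flow.

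\medskip\noindent\textbf{Our contribution.}
We give a short, complete proof of Theorems 1--3 of \cite{LWL} under the original assumptions, keeping their numbering. Compared with \cite{LWL}, it needs no generators or martingale problems, and its only probabilistic limit theorem concerns bounded i.i.d.\ vectors. Compared with linearization, it has no preliminary moment recursion and no accumulated error from the nonlinear drift. The ODE limit, the moment bound and the Gaussian approximation all come from the single identity \eqref{key}. Two points in the printed statement of Theorem 3 need correction; we explain them after that theorem.

\section{Background}\label{sec:setting}

In this section we recall the model of \cite{LWL} and list the facts we use. Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\cS$ be the unit sphere.

\begin{assu}\label{assu}
The data vector is $\bX=\Ab\bY$, where $\Ab$ is an orthogonal $d\times d$ matrix and:
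\begin{enumerate}[label=(\roman*),nosep]
\item the coordinates $Y_1,\dots,Y_d$ are independent and symmetric about $0$;
\item $\|\bY\|^2\le B$ for some constant $B$;
\item for $m\le8$, the moment $\psi_m=\E Y_i^m$ does not depend on $i$;
\item $\psi_2=1$ and $\psi\equiv\psi_4\ne3$.
\end{enumerate}
\end{assu}

Assumption \ref{assu} is in force throughout. Put $\gamma=|\psi-3|$, $s=\operatorname{sign}(\psi-3)$ and $\Pi\ub=\ub/\|\ub\|$. The algorithm starts from a unit vector $\ub^{(0)}$, which may be random and may depend on $\beta$. It replaces $\ub$ by $\Pi\{\ub+s\beta(\ub^\top\bX)^3\bX\}$, using a fresh sample at every step. For $\vb^{(n)}=\Ab^\top\ub^{(n)}$ this reads
\begin{equation}\label{sgd}
\vb^{(n)}=\Pi\Big\{\vb^{(n-1)}+s\beta\big(\vb^{(n-1)\top}\bY^{(n)}\big)^3\bY^{(n)}\Big\},
\end{equation}
where the $\bY^{(n)}$ are i.i.d.\ copies of $\bY$, independent of $\vb^{(0)}$.

Fix an arbitrary horizon $T<\infty$ and let $\beta\le1/(2B^2)$. Iteration indices are at most $T/\beta$, and limits are taken as $\beta\to0^+$. The constants in $C$ and $\cO(\cdot)$ are deterministic. They may depend on $T$ and the model, but not on $\beta$, $n$ or $\vb^{(0)}$. We write $\E_0$ for expectation given $\vb^{(0)}$. For processes, $\Rightarrow$ denotes weak convergence in the Skorokhod space on $[0,T]$. Our limits are continuous, so this implies convergence of finite-dimensional distributions, which is the notion used in \cite{LWL}.

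Besides Taylor's formula and the continuous mapping and Slutsky theorems, we use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Smooth flows} \cite[Chap.~V]{Har}. The flow $\Phi_t(\vb)$ of a smooth, compactly supported vector field $f$ on $\RR^d$ is smooth in $(t,\vb)\in\RR\times\RR^d$, and $\Phi_{t+u}=\Phi_t\circ\Phi_u$. If $f(\pb)=0$, then $D\Phi_t(\pb)=e^{tDf(\pb)}$.
\item \emph{Doob's inequality} \cite{Dur}. Square-integrable martingale differences $\Delta_j\in\RR^m$ satisfy
\[
\E\max_{n\le N}\Big\|\sum_{j\le n}\Delta_j\Big\|^2\le4\sum_{j\le N}\E\|\Delta_j\|^2 .
\]
\item \emph{Donsker's theorem} \cite[Sec.~4.3]{Whi}. If $\eta_j\in\RR^m$ are bounded, centered and i.i.d., then $\beta^{1/2}\sum_{j\le t/\beta}\eta_j\Rightarrow M(t)$, a Brownian motion with covariance matrix $\operatorname{Cov}(\eta_1)$.
\end{enumerate}

\section{Backward Flow and Differential Equation Approximation}\label{sec:ODE}

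We begin by comparing one step of SGD with the ODE. Define
\begin{equation}\label{fg}
g(\vb,\yb)=s(\vb^\top\yb)^3(I-\vb\vb^\top)\yb,\qquad
f_k(\vb)=\gamma v_k\Big(v_k^2-\sum_{i=1}^dv_i^4\Big),
\end{equation}
and $\xi(\vb,\yb)=g(\vb,\yb)-f(\vb)$. Cut $f$ off smoothly outside the ball of radius $2$, and let $\Phi_t$ be its flow. Since $\vb^\top f(\vb)=0$ on $\cS$, the flow preserves $\cS$. By (F1), its first and second derivatives are bounded for $|t|\le T$ and $\|\vb\|\le1$.

\begin{lemm}\label{lemm:step}
For $\vb\in\cS$ and $\|\yb\|^2\le B$, we have $\E\,\xi(\vb,\bY)=0$ and
\[
\Pi\{\vb+s\beta(\vb^\top\yb)^3\yb\}=\Phi_\beta(\vb)+\beta\,\xi(\vb,\yb)+\cO(\beta^2).
\]
\end{lemm}

Carrying each step back to time zero gives the identity on which the paper rests.

\begin{prop}\label{prop:key}
Let $\xb^{(n)}=\Phi_{-n\beta}(\vb^{(n)})$ and $H_j(\vb)=D\Phi_{-j\beta}(\vb)\,\xi(\vb,\bY^{(j)})$. Then
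\begin{equation}\label{key}
\xb^{(n)}=\vb^{(0)}+\beta\sum_{j=1}^nH_j(\vb^{(j-1)})+\cO(\beta).
\end{equation}
The summands are uniformly bounded martingale differences, and
\begin{equation}\label{small}
\E_0\max_n\|\xb^{(n)}-\vb^{(0)}\|^2\le C\beta .
\end{equation}
\end{prop}

Running the flow forward again turns Eq.~\eqref{small} into the first limit theorem, with a rate.

\begin{theo}\label{theo:ODE}
Suppose that each $v_k^{(0)}$ converges weakly to a constant $V_k^o$. Let $\bV$ solve
\begin{equation}\label{ODE}
\frac{\ud V_k}{\ud t}=|\psi-3|\,V_k\Big(V_k^2-\sum_{i=1}^dV_i^4\Big),\qquad V_k(0)=V_k^o,\qquad k=1,\dots,d.
\end{equation}
Then $\vb^{(\nt)}\Rightarrow\bV(t)$. In fact,
\[
\E\sup_{t\le T}\|\vb^{(\nt)}-\bV(t)\|^2\le C\big(\beta+\E\|\vb^{(0)}-\bV^o\|^2\big)\longrightarrow0 .
\]
\end{theo}

The three proofs are in Appendix \ref{app:A}.

\section{Local Approximation via Ornstein--Uhlenbeck Processes}\label{sec:SDE}

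We now examine Eq.~\eqref{key} on the scale $\beta^{1/2}$ around an equilibrium $\pb\in\cS$. At both equilibria of interest, the linearized drift is a scalar $\lambda$ on the tangent space:
\begin{equation}\label{scalar}
f(\pb)=0,\qquad Df(\pb)\wb=\lambda\wb\quad\text{for all }\wb\perp\pb .
\end{equation}
One statement therefore covers both, in any smooth coordinates $h$. The proofs for this section are in Appendices \ref{app:B} and \ref{app:C}.

\begin{prop}\label{prop:local}
Let $\pb\in\cS$ satisfy Eq.~\eqref{scalar}. Let $h:\RR^d\to\RR^m$ be measurable and smooth near $\pb$, with $h(\pb)=0$, and put $Z^\beta(t)=\beta^{-1/2}h(\vb^{(\nt)})$. Suppose that $\beta^{-1/2}\|\vb^{(0)}-\pb\|$ is bounded in probability and that $Z^\beta(0)$ converges weakly to $Z^o$. Then $Z^\beta\Rightarrow Z$, where
\[
\ud Z(t)=\lambda Z(t)\,\ud t+\ud M(t),\qquad Z(0)=Z^o .
\]
Here $M$ is a Brownian motion, independent of $Z^o$, whose covariance matrix is that of $\eta=Dh(\pb)\,g(\pb,\bY)$.
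\end{prop}

In the next two theorems the limiting initial values may be any real constants or real random variables. The driving Brownian motions are standard and independent of them.

\subsection{Near Local Minimizers}

The minimizers are the signed coordinate vectors. After relabeling, it suffices to consider $\pm\eb_1$.

\begin{theo}\label{theo:stable}
Suppose that $\beta^{-1/2}v_k^{(0)}$ converges weakly to $U_k^o$ for each $k=2,\dots,d$. Then $\beta^{-1/2}v_k^{(\nt)}\Rightarrow U_k(t)$ for each such $k$, where
\begin{equation}\label{OU1}
\ud U_k(t)=-|\psi-3|\,U_k(t)\,\ud t+\psi_6^{1/2}\,\ud B_k(t),\qquad U_k(0)=U_k^o .
\end{equation}
If the initial values converge jointly, as they do when the limits are constants, then so do the processes, and $B_2,\dots,B_d$ are independent.
\end{theo}

\subsection{Near Unstable Equilibria}

Around the maximizers $\vb^*=d^{-1/2}(\pm1,\dots,\pm1)$ we use the coordinates of \cite{LWL},
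\[
W^\beta_{kk'}(t)=\beta^{-1/2}\Big[\log\big(v_k^{(\nt)}\big)^2-\log\big(v_{k'}^{(\nt)}\big)^2\Big],\qquad k\ne k' .
\]
The initial coordinates are taken to be nonzero, so that $W^\beta_{kk'}(0)$ is defined. If a coordinate vanishes later, any fixed value may be assigned; under the hypothesis below, this event has probability tending to zero. Put $S=Y_1+\dots+Y_d$, and define $\Lambda\ge0$ by
\begin{equation}\label{Lambda}
\Lambda^2=4d^{-2}\,\E\big[S^6(Y_1-Y_2)^2\big].
\end{equation}

\begin{theo}\label{theo:unstable}
Suppose that $W^\beta_{kk'}(0)$ converges weakly to $W^o_{kk'}$ for each pair $k\ne k'$. Then $W^\beta_{kk'}\Rightarrow W_{kk'}$ for each pair, where
\begin{equation}\label{OU2}
\ud W_{kk'}(t)=\frac{2|\psi-3|}{d}\,W_{kk'}(t)\,\ud t+\Lambda\,\ud B_{kk'}(t),\qquad W_{kk'}(0)=W^o_{kk'} .
\end{equation}
If the initial values converge jointly, then so do the processes, with $B_{kk'}=(B_k-B_{k'})/\sqrt2$ for independent Brownian motions $B_1,\dots,B_d$.
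\end{theo}

The proof does not require expanding Eq.~\eqref{Lambda}. We record the expansion for comparison with \cite{LWL}.

\begin{lemm}\label{lemm:Lambda}
We have
\begin{equation}\label{Lambda2}
\begin{split}
\Lambda^2=8d^{-2}\big(&\psi_8+(16d-28)\psi_6+(15d-35)\psi_4^2\\
&+30(d-2)(2d-7)\psi_4+15(d-2)(d-3)(d-7)\big).
\end{split}
\end{equation}
Moreover, $\Lambda=0$ exactly when $d=2$ and $Y_1,Y_2$ are uniform on $\{-1,1\}$.
\end{lemm}

\begin{rema}
Theorem \ref{theo:unstable} corrects the printed statement in two places. First, \cite{LWL} asks that $W^o_{kk'}>0$ for all $k\ne k'$. This cannot hold, because $W^\beta_{kk'}=-W^\beta_{k'k}$, so we allow all real values. Second, the proof in \cite{LWL} arrives at the same expectation as Eq.~\eqref{Lambda} but expands it incorrectly. In place of the bracket in Eq.~\eqref{Lambda2}, Eq.~(4.4) of the arXiv version has
\[
\psi_8+(16d-28)\psi_6+15d\psi_4^2-5(72d^2-228d+175)\psi_4+15(2d-7)(d-2)(d-3).
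\]
For $d=3$ and uniform signs $Y_i$, this equals $-629$, which would make the variance negative. In that example $S^6(Y_1-Y_2)^2$ is $4$ if $Y_1\ne Y_2$ and $0$ otherwise. Hence $\Lambda^2=8/9$, in agreement with Eq.~\eqref{Lambda2}.
\end{rema}

\section{Phase Analysis}\label{sec:phase}

We record what the theorems say about each phase over $\cO(\beta^{-1})$ iterations.

\paragraph{Phase I (Leaving a maximizer).}
Start at $\vb^*$. By Eq.~\eqref{OU2}, the limit $W_{kk'}(t)$ is a centered normal variable with variance $d\Lambda^2(e^{4\gamma t/d}-1)/(4\gamma)$. Thus the sampling noise is amplified exponentially whenever $\Lambda>0$. In the exceptional case of Lemma \ref{lemm:Lambda}, every sample is parallel or orthogonal to $\vb^*$, and the algorithm never moves.

\paragraph{Phase II (Following the flow).}
From a fixed starting point, Theorem \ref{theo:ODE} shows that the largest deviation from the ODE trajectory on $[0,T]$ is $\cO(\beta^{1/2})$ in root mean square.

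\paragraph{Phase III (Fluctuating around a minimizer).}
For constant initial values, Eq.~\eqref{OU1} shows that $U_2(t),\dots,U_d(t)$ are independent normal variables, with means $U_k^oe^{-\gamma t}$ and common variance $\psi_6(1-e^{-2\gamma t})/(2\gamma)$.

\medskip
Section 5 of \cite{LWL} also estimates the lengths of Phases I and III by using the limit processes at times of order $\log\beta^{-1}$. That extrapolation is not part of the three theorems, and we make no claim about it.

\section{Summary and discussions}\label{sec:dis}

The three limits for online ICA express one fact: seen through the backward flow, SGD is a martingale up to an error $\cO(\beta)$. The size of this martingale gives the ODE, and its leading term gives the Ornstein--Uhlenbeck processes. All stability analysis is reduced to (F1), a deterministic fact about smooth vector fields. Apart from smoothness, boundedness and sign symmetry, the model enters only through one mean, one Jacobian and two covariances.

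\appendix

\section{Detailed Proofs in Section \ref{sec:ODE}}\label{app:A}

\subsection{Proof of Lemma \ref{lemm:step}}
\begin{proof}
By independence and symmetry of the coordinates,
\[
\E\big[(\vb^\top\bY)^3Y_k\big]=\psi v_k^3+3v_k(1-v_k^2)=3v_k+(\psi-3)v_k^3 .
\]
Applying $s(I-\vb\vb^\top)$ to this vector gives $\E g(\vb,\bY)=f(\vb)$, which is the first claim.

The vector added to $\vb$ has norm at most $\beta B^2\le1/2$. The map $\Pi$ has bounded second derivatives within distance $1/2$ of $\cS$, and $D\Pi(\vb)=I-\vb\vb^\top$. So the updated point is $\vb+\beta g(\vb,\yb)+\cO(\beta^2)$. Subtract $\Phi_\beta(\vb)=\vb+\beta f(\vb)+\cO(\beta^2)$ to get the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}
\begin{proof}
Write $\vb=\vb^{(j-1)}$. By Lemma \ref{lemm:step}, the unit vectors $\vb^{(j)}$ and $\Phi_\beta(\vb)$ lie within $\cO(\beta)$ of $\vb$ and differ by $\beta\xi(\vb,\bY^{(j)})+\cO(\beta^2)$. Expanding $\Phi_{-j\beta}$ about $\vb$ gives
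\[
\xb^{(j)}-\xb^{(j-1)}=\Phi_{-j\beta}(\vb^{(j)})-\Phi_{-j\beta}(\Phi_\beta(\vb))=\beta H_j(\vb)+\cO(\beta^2).
\]
Summing over $j\le n\le T/\beta$ proves Eq.~\eqref{key}. For each fixed unit vector $\wb$, the variable $H_j(\wb)$ is bounded by $C$, centered, and independent of $(\vb^{(0)},\bY^{(1)},\dots,\bY^{(j-1)})$. Hence the $H_j(\vb^{(j-1)})$ are bounded martingale differences. By (F2), the left side of Eq.~\eqref{small} is at most $C\beta^2(T/\beta)+C\beta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:ODE}}
\begin{proof}
The unit vectors $\vb^{(0)}$ converge to the constant $\bV^o$ in probability, hence in $L^2$, and $\bV^o\in\cS$. The flow is Lipschitz on $[0,T]\times\cS$. So, with $n=\nt$,
\[
\|\vb^{(n)}-\bV(t)\|=\|\Phi_{n\beta}(\xb^{(n)})-\Phi_t(\bV^o)\|
\le C\big(\beta+\|\xb^{(n)}-\vb^{(0)}\|+\|\vb^{(0)}-\bV^o\|\big).
\]
Square, take the supremum over $t$, and apply Eq.~\eqref{small}.
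\end{proof}

\section{Detailed Proofs in Section \ref{sec:SDE}}\label{app:B}

\subsection{Proof of Proposition \ref{prop:local}}
\begin{proof}
By Theorem \ref{theo:ODE} with $\bV\equiv\pb$, the iterates stay in any fixed neighborhood of $\pb$ with probability tending to one. We may therefore assume that $h$ is smooth on all of $\RR^d$. Constants may now depend on $h$. Put
\[
J=Dh(\pb),\qquad \eta_j=Jg(\pb,\bY^{(j)}),\qquad \rho=\beta+\|\vb^{(0)}-\pb\|^2 ,
\]
and write $a_n\doteq b_n$ if $\E_0\max_n\|a_n-b_n\|\le C\rho$. Such errors are negligible on the scale $\beta^{1/2}$. Indeed, $\beta^{-1/2}\rho\to0$ in probability, so for every $\varepsilon>0$ Markov's inequality gives
\[
\PP\Big(\max_n\|a_n-b_n\|>\varepsilon\beta^{1/2}\Big)\le\E\min\{1,\,C\varepsilon^{-1}\beta^{-1/2}\rho\}\longrightarrow0 .
\]

\emph{Freezing the noise.} Since $\vb^{(n)}-\pb=\Phi_{n\beta}(\xb^{(n)})-\Phi_{n\beta}(\pb)$, Eq.~\eqref{small} gives
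\begin{equation}\label{near}
\E_0\max_n\big(\|\xb^{(n)}-\pb\|^2+\|\vb^{(n)}-\pb\|^2\big)\le C\rho .
\end{equation}
The martingale differences $H_j(\vb^{(j-1)})-H_j(\pb)$ have norm at most $C\|\vb^{(j-1)}-\pb\|$. By (F2), replacing $H_j(\vb^{(j-1)})$ by $H_j(\pb)$ in Eq.~\eqref{key} causes an error whose maximum has conditional second moment at most $C\beta\rho\le C\rho^2$. Also $\xi(\pb,\yb)=g(\pb,\yb)$ is orthogonal to $\pb$, so $H_j(\pb)=e^{-\lambda j\beta}g(\pb,\bY^{(j)})$ by (F1) and Eq.~\eqref{scalar}. Thus
\begin{equation}\label{frozen}
J(\xb^{(n)}-\pb)\doteq J(\vb^{(0)}-\pb)+\beta\sum_{j=1}^ne^{-\lambda j\beta}\eta_j .
\end{equation}

\emph{Flowing forward.} For $\xb\in\cS$, the component of $\xb-\pb$ along $\pb$ is $-\frac12\|\xb-\pb\|^2$. Taylor's formula, (F1) and Eq.~\eqref{scalar} therefore give
\[
h(\Phi_t(\xb))=e^{\lambda t}J(\xb-\pb)+\cO(\|\xb-\pb\|^2),\qquad 0\le t\le T .
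\]
Apply this at $(t,\xb)=(n\beta,\xb^{(n)})$ and at $(0,\vb^{(0)})$. With Eqs.~\eqref{near} and \eqref{frozen}, we obtain
\begin{equation}\label{linear}
h(\vb^{(n)})\doteq e^{\lambda n\beta}\Big(h(\vb^{(0)})+\beta\sum_{j=1}^ne^{-\lambda j\beta}\eta_j\Big).
\end{equation}

\emph{Passing to the limit.} The solution of $Z(t)=z+\lambda\int_0^tZ(u)\,\ud u+w(t)$ is
\[
L(z,w)(t)=e^{\lambda t}z+w(t)+\lambda\int_0^te^{\lambda(t-u)}w(u)\,\ud u .
\]
Let $M^\beta(t)=\beta^{1/2}\sum_{j\le t/\beta}\eta_j$. A unit step of $w$ at time $a\le t$ contributes $e^{\lambda(t-a)}$ to $L(z,w)(t)$. Hence Eq.~\eqref{linear} implies
\[
\sup_{t\le T}\big\|Z^\beta(t)-e^{\lambda(\beta\nt-t)}L(Z^\beta(0),M^\beta)(t)\big\|\longrightarrow0\quad\text{in probability},
\]
and the exponential factor here is $1+\cO(\beta)$. The $\eta_j$ are bounded, centered, i.i.d.\ and independent of $\vb^{(0)}$. So (F3) gives $(Z^\beta(0),M^\beta)\Rightarrow(Z^o,M)$, with $Z^o$ and $M$ independent. The linear map $L$ is bounded in the uniform norm, hence Skorokhod-continuous at every $(z,w)$ with $w$ continuous. Therefore $Z^\beta\Rightarrow L(Z^o,M)=Z$.
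\end{proof}

\subsection{Proofs of Theorems \ref{theo:stable} and \ref{theo:unstable}}

Two observations serve both proofs. First, let $\pb$ be a unit vector with $\ell$ coordinates equal to $\ell^{-1/2}$ and the others zero. Then $f(\pb)=0$. For $\wb\perp\pb$ we have $\sum_ip_i^3w_i=0$, so differentiating Eq.~\eqref{fg} gives
\[
(Df(\pb)\wb)_k=\gamma\,(3p_k^2-1/\ell)\,w_k .
\]
Thus Eq.~\eqref{scalar} holds at $\eb_1$ with $\lambda=-\gamma$, and at $d^{-1/2}(1,\dots,1)$ with $\lambda=2\gamma/d$.

Second, we may change the signs of the initial coordinates. If $F$ is a diagonal matrix of signs depending only on $\vb^{(0)}$, then $F\vb^{(n)}$ obeys Eq.~\eqref{sgd} with samples $F\bY^{(n)}$. Given $\vb^{(0)}$, these are again i.i.d.\ copies of $\bY$, by Assumption \ref{assu}(i).

\begin{proof}[Proof of Theorem \ref{theo:stable}]
Changing the sign of the first coordinate does not affect the statement, so assume $v_1^{(0)}\ge0$. A unit vector with $v_1\ge0$ satisfies
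\[
\|\vb-\eb_1\|^2=2(1-v_1)\le2(1-v_1^2)=2\sum_{k\ge2}v_k^2 .
\]
Hence $\beta^{-1/2}\|\vb^{(0)}-\eb_1\|$ is bounded in probability. Apply Proposition \ref{prop:local} with $\pb=\eb_1$ and $h(\vb)=v_k$. Then $\eta=sY_1^3Y_k$ has variance $\psi_6$, which gives Eq.~\eqref{OU1}. For joint convergence take $h(\vb)=(v_2,\dots,v_d)$, for which $\operatorname{Cov}(\eta)=\psi_6I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:unstable}]
Sign changes do not affect $W^\beta_{kk'}$, so assume that all $v_k^{(0)}>0$, and let $\pb=d^{-1/2}(1,\dots,1)$. For a unit vector with positive coordinates, $d^{-1/2}$ lies between the smallest and largest coordinates. Since $\log$ has slope at least one on $(0,1]$,
\[
|v_k-d^{-1/2}|\le\max_iv_i-\min_iv_i\le\max_{i,i'}(\log v_i-\log v_{i'}).
\]
Hence $\beta^{-1/2}\|\vb^{(0)}-\pb\|\le\frac12d^{1/2}\max_{i\ne i'}W^\beta_{ii'}(0)$ is bounded in probability. Apply Proposition \ref{prop:local} with $h(\vb)=\log v_k^2-\log v_{k'}^2$. The derivative $Dh(\pb)=2d^{1/2}(\eb_k-\eb_{k'})^\top$ annihilates $\pb$, so
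\[
\eta=G_k-G_{k'},\qquad\text{where } G_k=2sd^{-1}S^3Y_k .
\]
By Assumption \ref{assu}(i) and (iii), the expectation of a polynomial of degree at most $8$ in $\bY$ is unchanged when the coordinates are permuted. Thus the centered variable $\eta$ has variance $\Lambda^2$, which gives Eq.~\eqref{OU2}.

For joint convergence, let $h$ list all pairs. By the same symmetry, $\operatorname{Cov}(G)=aI+b\mathbf{1}\mathbf{1}^\top$ for some $a,b$, and $2a=\Lambda^2$. Taking differences removes the second term. So the family $G_k-G_{k'}$ has the same covariances as the family $\Lambda(B_k(1)-B_{k'}(1))/\sqrt2$.
\end{proof}

\section{Proof of the Auxiliary Moment Formula}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lemm:Lambda}]
Put $P=Y_1+Y_2$, $Q=Y_1-Y_2$, $R=S-P$ and $q=d-2$. Since $R$ is symmetric and independent of $(P,Q)$,
\begin{equation}\label{binom}
\E[S^6Q^2]=\E[P^6Q^2]+15\,\E[P^4Q^2]\,\E R^2+15\,\E[P^2Q^2]\,\E R^4+\E Q^2\,\E R^6 .
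\end{equation}
Using $PQ=Y_1^2-Y_2^2$ and discarding monomials with an odd exponent, we find
\begin{align*}
\E[P^6Q^2]&=2(\psi_8+4\psi_6-5\psi_4^2),\\
\E[P^4Q^2]&=2(\psi_6-\psi_4), & \E R^2&=q,\\
\E[P^2Q^2]&=2(\psi_4-1), & \E R^4&=q\psi_4+3q(q-1),\\
\E Q^2&=2, & \E R^6&=q\psi_6+15q(q-1)(\psi_4+q-2).
\end{align*}
Substitution gives
\[
\tfrac12\E[S^6Q^2]=\psi_8+(16q+4)\psi_6+(15q-5)\psi_4^2+30q(2q-3)\psi_4+15q(q-1)(q-5),
\]
which is Eq.~\eqref{Lambda2}. All terms in Eq.~\eqref{binom} are nonnegative, and the last is positive when $d\ge3$. When $d=2$, we have $\Lambda=0$ if and only if $Y_1^2=Y_2^2$ almost surely. By independence, this holds if and only if both squares are constant, and hence equal to $1$.
\end{proof}

\end{document}
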